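# On the Sets that are Joint Ranges of Two $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which subsets of the plane are joint ranges of two nonzero $f$-divergences, and thereby obtain a converse to the convexity theorem of Harremoës and Vajda. For three or more divergences a new restriction appears: among any $k\ge 2$ $f$-divergences with maximal value 1 there are two that satisfy $D_f\le D_g+k/(2k-2)$, and this constant is optimal.

## I. Divergences and sharp inequalities

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Put $f^*(t)=tf(1/t)$, and define $f(0)$ and $f^*(0)$ as limits. For distributions $P,Q$ with densities $p,q$ the $f$-divergence is
$$D_f(P,Q)=\int_{\{q>0\}}f(p/q)\,dQ+f^*(0)P(q=0).$$
Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we take $f\ge0$. We write $V=\frac12\|P-Q\|$ and $\|f\|=f(0)+f^*(0)\in(0,\infty]$. Basic facts such as the data processing inequality can be found in [1].

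All inequalities between finite values of $D_f$ and $D_g$ are recorded in the *joint range* $R(f,g)$, the set of points of $\mathbb R^2$ of the form $(D_f(P,Q),D_g(P,Q))$. Harremoës and Vajda [2] proved that $R(f,g)$ is the convex hull of those of its points that are achieved on a two-element set. Guntuboyina, Saha and Schiebinger [3] gave reductions to finite sets for any number of divergences.

**Example 1.** For $g=g^*$, Gilardoni [4] found that the least value of $D_g$ given $V=v$ is $(1-v)g\big(\frac{1+v}{1-v}\big)$. Solving for $g$, one can prescribe the sharp lower bound. The upper bound cannot be prescribed in this way, because it is always $D_g\le\|g\|V$ (see [5]).

**Example 2.** A joint range need not be closed. For information divergence and its reverse it is the open quadrant together with the origin [2].

These works start from the divergences and compute the range. Here we start from a set and ask whether it is a joint range. In particular, can the sharp lower and upper bounds be prescribed simultaneously, and can one prescribe where they are attained? We know of no earlier treatment of this question. The answer is Theorem 4, whose proof occupies Sections II–IV. Section V shows that the freedom found for two divergences does not extend to three.

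## II. Shape of a joint range

Define the *profiles* of $f$ by
$$A_f(s)=sf(1+1/s),\qquad B_f(r)=rf^*(1+1/r),\qquad s,r>0,$$
with limiting values $A_f(0)=f^*(0)$ and $B_f(0)=f(0)$.

**Lemma 3.** Two functions on $(0,\infty)$, not both zero, are the profiles of some $f$ if and only if they are convex, nonincreasing and nonnegative.

*Proof.* The profiles are perspectives of convex functions, and $f(1+h)/h$ and $f^*(1+h)/h$ are nondecreasing in $h>0$. Conversely, given $A$ and $B$, put $f(t)=(t-1)A\big(\frac1{t-1}\big)$ for $t>1$ and $f(t)=(1-t)B\big(\frac t{1-t}\big)$ for $t<1$. Both branches are convex and nonnegative and tend to 0 at $t=1$, so $f$ is convex. ∎

Up to the order of the letters, two distinct binary distributions have the form
$$P=\frac{(1+s,\;r)}{1+s+r},\qquad Q=\frac{(s,\;1+r)}{1+s+r},\qquad s,r\ge0,$$
and then $V=1/(1+s+r)$. With $A=(A_f,A_g)$ and $B=(B_f,B_g)$ their pair of divergences is
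$$z(s,r)=\frac{A(s)+B(r)}{1+s+r}.\tag{1}$$
Let $Z$ consist of the origin and the finite points (1). The theorem of [2] states that
$$R(f,g)=\operatorname{conv}Z.\tag{2}$$

**Theorem 4.** A set $K\subseteq[0,\infty)^2$ with closure $\overline K$ is the joint range of two nonzero $f$-divergences if and only if

1. $K$ is convex, contains the origin, and is not contained in a coordinate axis;
2. $\overline K\setminus K$ is empty or a union of one or two open half-lines;
3. a point of $\overline K$ maximizes $x$ over $\overline K$ if and only if it maximizes $y$ over $\overline K$.

Moreover, one can choose $f$ and $g$ such that $D_f$ vanishes only for $P=Q$ unless $K$ contains a point $(0,y)$ with $y>0$, and $D_g$ vanishes only for $P=Q$ unless $K$ contains a point $(x,0)$ with $x>0$.

Condition 3 is vacuous when both coordinates are unbounded on $K$.

*Proof of necessity.* Let $K=R(f,g)$. Condition 1 follows from (2).

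Since $D_f\le\|f\|V$, the points $z(s,s)$ with $s\downarrow0$ show that the suprema of $x$ and $y$ on $K$ are $\|f\|$ and $\|g\|$. Suppose that pairs $(P_n,Q_n)$ give points tending to a finite point $(\|f\|,y_0)$. Then $V\to1$. The partition into $\{p_n>q_n\}$ and its complement preserves $V$, so it yields binary pairs with $s_n,r_n\to0$. Data processing and (1) give $y_0\ge\|g\|$. By symmetry Condition 3 holds.

For Condition 2, consider a limit $v=\lim z(s_n,r_n)$ that is not in $Z$. If $A(s_n)$ and $B(r_n)$ were bounded, then $v$ would be 0 or a point (1). After passing to a subsequence, and interchanging $A$ and $B$ if necessary, we therefore have
$$\|A(s_n)\|\to\infty,\quad s_n\to0,\quad r_n\to\infty,\quad A(s_n)/r_n\to v.\tag{3}$$
Then $z(s_n,r_n/2)\to2v$. Thus $v\neq0$ is the midpoint of the points $0$ and $2v$ of $\overline K$, and is not extreme.

Every exposed point of $\overline K$ lies in $\overline Z$, because a sequence in $Z$ along which the exposing functional tends to its maximum converges to that point. By Straszewicz's theorem [6, Thm. 18.6] the exposed points of a closed convex set are dense among its extreme points. Hence all extreme points lie in $\overline Z$, and therefore in $Z$. So $K$ contains the extreme points, the bounded edges and the relative interior of $\overline K$.

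There remain at most two faces $E$ of $\overline K$ that are half-lines. For such a face $K\cap E=\operatorname{conv}(Z\cap E)$, and this set contains the endpoint of $E$. If $Z\cap E$ is unbounded then $E\subseteq K$. It suffices to show that otherwise $Z\cap E$ is closed.

Suppose that points $z(s_n,r_n)\in E$ tend to $v\notin Z$, as in (3). Since $E$ is a face, it contains 0. Thus $E=\overline K\cap\{\ell=0\}$ for a linear functional $\ell$ with $\ell\le0$ on $K$. The numbers
$$\ell\big(A(s_n)+B(r_1)\big)\quad\text{and}\quad\ell\big(A(s_1)+B(r_n)\big)$$
are nonpositive and have sum zero. Hence $z(s_n,r_1)\in E$, and $Z\cap E$ is unbounded by (3). ∎

## III. Bounded ranges

In the bounded case it is enough to let $f$ and $g$ live on opposite sides of $t=1$. For $\varphi(u)=\psi(u)=u^2$ the two divergences below are Marton's divergence [7] and its reverse, whose comparison with total variation is well known (see [5]).

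**Proposition 5.** Let $\varphi,\psi:[0,1]\to[0,1]$ be continuous convex functions that fix 0 and 1. Put
$$f(t)=t\,\varphi\big((1-1/t)_+\big),\qquad g(t)=\psi\big((1-t)_+\big).$$
Then
$$R(f,g)=\{(x,y)\in[0,1]^2:\ x\ge\varphi(y),\ y\ge\psi(x)\}.\tag{4}$$

*Proof.* The functions $f$ and $g$ are convex, and
$$D_f=\int\varphi\big((1-q/p)_+\big)\,dP,\qquad D_g=\int\psi\big((1-p/q)_+\big)\,dQ.$$
In both integrals the argument has mean $V$. Jensen's inequality and the bounds $\varphi(u),\psi(u)\le u$ give
$$\varphi(V)\le D_f\le V,\qquad\psi(V)\le D_g\le V.$$
As $\varphi$ and $\psi$ are nondecreasing, $D_f\ge\varphi(D_g)$ and $D_g\ge\psi(D_f)$.

The pair $P=(1,0)$, $Q=(1-v,v)$ achieves $(\varphi(v),v)$, and the reversed pair achieves $(v,\psi(v))$. The convex hull of these two curves is the set in (4). ∎

*Proof of Theorem 4 for bounded $K$.* By Condition 2 the set $K$ is compact. By Condition 3 we may rescale the axes so that $K\subseteq[0,1]^2$ and $K$ meets each of the lines $x=1$ and $y=1$ exactly in $(1,1)$. Then $K$ has the form (4) with
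$$\psi(x)=\min\{y:(x,y)\in K\},\qquad\varphi(y)=\min\{x:(x,y)\in K\}.$$
If $K$ has no point $(0,y)$ with $y>0$, then $D_f\ge\varphi(V)>0$ for $P\ne Q$. The same argument applies to $D_g$. ∎

## IV. Unbounded ranges

Let $K$ be unbounded and satisfy Conditions 1–3. If $K$ has empty interior it is a half-line, and two multiples of the $\chi^2$-divergence will do. We assume from now on that $K$ has interior points.

In Proposition 5 the two bounds were attained at $s=0$ and at $r=0$. These values may now give infinite divergences. We shall build $A$ and $B$ together, so that the points (1) run along both boundary curves of $K$ without ever leaving $K$. Each definition and statement in this section has a *mirror image*, obtained by interchanging the indices 1, 2 and the coordinates $x,y$. The mirror image is always understood to be included.

### A. The boundary

Write $|z|=x+y$. For $t\ge0$ the set $\overline K\cap\{|z|=t\}$ is a segment $[z_1(t),z_2(t)]$, where $z_1(t)$ is the end with the larger $x$. The ends are distinct for $t>0$, and the points between them are interior points of $K$.

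The first coordinate of $z_1$ is concave and the second is convex. Both are nonnegative and vanish at 0, so both are nondecreasing and $z_1$ is Lipschitz. The right derivative of the first coordinate never vanishes. Otherwise $x$ would attain its maximum on $\overline K$, and Condition 3 would make $K$ bounded. Hence the right tangent at $z_1(t)$ is a line
$$L_1(t):\quad\lambda_1(t)x-y=h_1(t),\qquad h_1(t)=\max_{\overline K}\big(\lambda_1(t)x-y\big).$$
The functions $\lambda_1$ and $h_1$ are finite, nonnegative and nondecreasing.

A nonzero recession direction $(d_1,d_2)$ of $\overline K$ satisfies $\lambda_1(t)d_1\le d_2$ and $\lambda_2(t')d_2\le d_1$. Therefore
$$\lambda_1(t)\lambda_2(t')\le1\qquad\text{for all }t,t'.\tag{5}$$
If $h_2$ is unbounded, then $\lambda_2$ does not attain its supremum, so (5) is strict. If $h_2$ is bounded, then so is $\lambda_2$.

By Condition 2 there is $T_1\in[0,\infty]$ such that $z_1(t)\in K$ exactly when $t\le T_1$. If $T_1<\infty$, then $\lambda_1$ and $h_1$ are constant on $[T_1,\infty)$. After a dilation of $K$ we may assume that each $T_i$ is either 0 or greater than 1.

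Put $c_i=(x_i,y_i)=z_i(1)$ if $T_i>1$. If $T_i=0$, take for $c_i$ a point strictly between $z_1(1)$ and $z_2(1)$ and close to $z_i(1)$. Then
$$\gamma:=x_1-x_2=y_2-y_1\in(0,1].$$
Put $\varepsilon=\gamma/8$. Let $\psi_1$ be the convex function on $[0,x_1]$ whose graph is $z_1([0,1])$ if $T_1>1$, and the segment $[0,c_1]$ if $T_1=0$.

### B. The profiles

We first choose the slopes of the profiles. Put $\hat\lambda_1=\hat h_1=0$ on $[0,1)$. For $\tau\ge1$ put $\hat\lambda_1(\tau)=\lambda_1(\tau)$ and $\hat h_1(\tau)=h_1(\tau)+\mathbf 1_{\{\tau>T_1\}}$. On $[0,\infty)$ define
$$w_1=\big(\xi_1,\ \hat\lambda_1\xi_1+\hat h_1\big),$$
where $\xi_1$ and an auxiliary function $\theta_1$ are chosen as follows.

*If $h_2$ is unbounded*, take a $C^1$ function $Y_1$ that grows so fast that
$$Y_1(0)>1,\qquad Y_1'\ge4(1+Y_1),\qquad h_2(Y_1(\tau))\ge e^\tau/\varepsilon,$$
and put
$$\xi_1=\frac{\lambda_2(Y_1)\hat h_1+h_2(Y_1)}{1-\lambda_2(Y_1)\hat\lambda_1}.$$
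This choice means that $-w_1(\tau)\in L_2(Y_1(\tau))$. Let $\theta_1$ be the inverse of $Y_1$, extended by 0 on $[0,Y_1(0)]$.

*If $h_2$ is bounded*, put $\theta_1=0$ and
$$\xi_1(\tau)=(1+\sup\lambda_2+\sup h_2)\big(1+\hat h_1(\tau)\big)e^\tau/\varepsilon .$$

In either case both coordinates of $w_1$ are nonnegative and nondecreasing, and
$$\xi_1(\tau)\ge e^\tau/\varepsilon,\qquad\xi_1(0)\ge h_2(1).\tag{6}$$

Next we decide for how long each slope is used. Put $W_1(\tau)=\xi_1(\tau)$ for $\tau<1$ and $W_1(\tau)=\tau+|w_1(\tau)|$ for $\tau\ge1$. Primes denote right derivatives.

**Lemma 6.** There are Borel functions $\alpha_1,\alpha_2$ on $[0,\infty)$ with $\gamma/2\le W_i\alpha_i\le1$ that satisfy the following equations and their mirror images, where $u_i(\tau)=\int_0^\tau\alpha_i$ and $m_i=1-u_i(1)$. For $0\le t<1$,
$$W_1(t)\alpha_1(t)=m_1x_1-m_2x_2.\tag{7}$$
For $t\ge1$, with $\theta_2=\theta_2(t)$,
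$$W_1(t)\alpha_1(t)=1-u_1(t)-u_2(\theta_2)-\big(t+|w_2(\theta_2)|\big)\alpha_2(\theta_2)\,\theta_2'(t).\tag{8}$$

*Proof.* Regard the right-hand sides as an affine map of the pair $(W_1\alpha_1,W_2\alpha_2)$, acting on $[0,1]$-valued Borel functions with the supremum norm.

By (6) we have $\int_0^\infty1/W_i\le\varepsilon$, so each term $u_i$ has operator norm at most $\varepsilon$. The last term of (8) vanishes unless $t=Y_2(\theta_2)$. In that case $\theta_2'(t)\le1/(4+4t)$ and $W_2\ge|w_2|\ge1$, so this term has norm at most $1/4$.

The map therefore has Lipschitz constant at most $2\varepsilon+1/4\le1/2$. Its values lie in $[\gamma-\varepsilon,1]$ for $t<1$ and in $[1/2,1]$ for $t\ge1$. Banach's fixed point theorem gives the solution. ∎

For $\tau\le0$ put $u_1(\tau)=u_2(\tau)=\tau$ and
$$a_1(\tau)=\Big((m_2-\tau)\,\psi_2\Big(\frac{m_2y_2}{m_2-\tau}\Big),\ 0\Big),\qquad a_2(\tau)=\Big(0,\ (m_1-\tau)\,\psi_1\Big(\frac{m_1x_1}{m_1-\tau}\Big)\Big).$$
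For $\tau>0$ put $a_i(\tau)=a_i(0)+\int_0^\tau w_i\alpha_i$. For $\tau<0$ we set $w_i=a_i'$ and $\alpha_i=1$, so that $a_i'=w_i\alpha_i$ and $u_i'=\alpha_i$ almost everywhere on $\mathbb R$. Define
$$\zeta(\sigma,\tau)=\frac{a_1(\sigma)+a_2(\tau)}{1-u_1(\sigma)-u_2(\tau)},\qquad\sigma,\tau\in\mathbb R .$$
The denominator is at least $3/4$. By (7) we have $a_1(1)=(m_1x_1,0)$. Hence for $\tau<0$ and $x=m_1x_1/(m_1-\tau)$,
$$\zeta(1,\tau)=\big(x,\psi_1(x)\big),\qquad w_2(\tau)=\big(0,\ x\psi_1'(x)-\psi_1(x)\big).\tag{9}$$
Also $\zeta(1,0)=c_1$.

**Lemma 7.** There are $f$ and $g$ such that $R(f,g)$ is the convex hull of the origin and the points $\zeta(\sigma,\tau)$.

*Proof.* In (9) the second coordinate of $w_2$ is nonnegative, nondecreasing and at most $h_1(1)$. Together with (6), this shows that both coordinates of each $w_i$ are nonnegative and nondecreasing on all of $\mathbb R$. So the coordinates of $a_i$ are nonnegative, nondecreasing, convex functions of $u_i\in(-\infty,u_i(\infty))$.

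With $m=1-u_1(\infty)-u_2(\infty)$ define
$$A\Big(\frac{u_1(\infty)-u_1(\sigma)}m\Big)=\frac{a_1(\sigma)}m,\qquad B\Big(\frac{u_2(\infty)-u_2(\tau)}m\Big)=\frac{a_2(\tau)}m .$$
By Lemma 3 these are the profiles of a pair $f,g$. The points (1) with $s,r>0$ are exactly the points $\zeta(\sigma,\tau)$.

By (6) we have $W_i\le2|w_i|$ on $[0,\infty)$, so $|w_i|\alpha_i\ge\gamma/4$ and $|a_i(\tau)|\to\infty$ as $\tau\to\infty$. Thus $s=0$ and $r=0$ contribute no finite points. Now apply (2). ∎

### C. Identification of the range

**Lemma 8.** Assume $T_1>1$. For finite $t\in(0,T_1]$ we have $z_1(t)=\zeta(\sigma_t,\tau_t)$. Here $(\sigma_t,\tau_t)=(t,\theta_2(t))$ for $t\ge1$, while for $t<1$ we have $\sigma_t=1$ and $\tau_t<0$ is determined by (9).

*Proof.* Only $t\ge1$ needs an argument. Let $N(t)$ and $M(t)$ be the numerator and denominator of $\zeta(t,\theta_2(t))$. The function $N-Mz_1$ is locally Lipschitz and vanishes at $t=1$. Almost everywhere its derivative is
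$$\alpha_1(w_1+z_1)+\alpha_2(\theta_2)\,\theta_2'\,\big(w_2(\theta_2)+z_1\big)-Mz_1'.$$
If $-w\in L_1(t)$, then $w+z_1(t)=(t+|w|)z_1'(t)$, because both sides are parallel to $L_1(t)$ and have the same coordinate sum. This applies to $w_1(t)$ for $1\le t\le T_1$, and to $w_2(\theta_2(t))$ whenever $\theta_2'(t)\ne0$. By (8) the derivative is zero. ∎

**Lemma 9.** Every point $\zeta=\zeta(\sigma,\tau)$ belongs to $K$.

*Proof.* Fix $t>0$. Put $\ell(x,y)=\lambda_1(t)x-y$ and $E_i=\ell(a_i)+h_1(t)u_i$. Then
$$\big(1-u_1(\sigma)-u_2(\tau)\big)\big(\ell(\zeta)-h_1(t)\big)=E_1(\sigma)+E_2(\tau)-h_1(t).\tag{10}$$
We shall maximize $E_1$ and $E_2$ separately. Almost everywhere $E_i'=e(w_i)\alpha_i$, where $e(w)=\ell(w)+h_1(t)$. If $w$ has first coordinate $w^x\ge0$ and $-w\in L_1(t')$, then
$$e(w)=\big(\lambda_1(t)-\lambda_1(t')\big)w^x+h_1(t)-h_1(t').\tag{11}$$
This is nonnegative for $t'\le t$ and nonpositive for $t'\ge t$.

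We also need the following fact:
$$\text{if $h_1$ is bounded, then }E_2(\tau)<E_2(0)\text{ for all }\tau>0.\tag{12}$$
Indeed, on $[0,\infty)$,
$$E_2'=-\big(1-\lambda_1(t)\hat\lambda_2\big)\xi_2\alpha_2+\big(\lambda_1(t)\hat h_2+h_1(t)\big)\alpha_2 .$$
The first term is at most $-\gamma/2$ on $[0,1)$, and by (5) it is nonpositive afterwards. The second is at most $\varepsilon e^{-\tau}$, since $\alpha_2\le1/\xi_2$. So $E_2(\tau)-E_2(0)\le(\varepsilon-\gamma/2)\min\{\tau,1\}<0$.

*The case $T_1>1$.* Let $t\le T_1$. For $\sigma<1$ the vector $w_1(\sigma)$ is horizontal, so $e(w_1)\ge0$. For $1\le\sigma\le T_1$ formula (11) applies with $t'=\sigma$. For $\sigma>T_1$ we have $e(w_1)\le-1$. Hence $E_1$ is maximal at $\sigma_t$ and has no maximizer beyond $T_1$.

Every $\tau<0$ equals $\tau_{t'}$ for some $t'<1$, and then $-w_2(\tau)=(0,-h_1(t'))\in L_1(t')$ by (9). For $\tau\ge0$ either $-w_2(\tau)\in L_1(Y_2(\tau))$ or (12) applies. In both cases (11) shows that $E_2$ is maximal at $\tau_t$.

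By Lemma 8 the maximum of (10) is therefore zero. So $\ell(\zeta)\le h_1(t)$ for $t\le T_1$. The same holds for $t>T_1$, where the tangent no longer changes.

If $T_1<\infty$, then $h_1$ is bounded, and $\zeta\in L_1(T_1)$ forces $\sigma\le T_1$ and $\tau\le0$. Since $|\zeta|$ is nondecreasing in both arguments, this gives $|\zeta|\le|\zeta(T_1,0)|=T_1$.

*The case $T_1=0$.* Now $\lambda_1$ is constant and $h_1=0$. We have $e(w_1)\ge0$ for $\sigma<1$ and $e(w_1)=-1$ for $\sigma\ge1$. The function $E_2$ is constant on $(-\infty,0]$, and (12) applies. So (10) is maximal at $(1,0)$. There it is negative, because $c_1$ is an interior point of $K$.

Finally, let $t=|\zeta|$, which we may assume to be positive. In both cases we have shown that $\ell(\zeta)\le h_1(t)$, and that $\zeta\ne z_1(t)$ if $t>T_1$. Together with the mirror image, this puts $\zeta$ on the segment $[z_1(t),z_2(t)]$ and excludes any end that is missing from $K$. ∎

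*Proof of Theorem 4 for unbounded $K$.* Let $R$ be the joint range given by Lemma 7. By Lemma 9 we have $R\subseteq K$. By Lemma 8, $R$ contains $z_i(t)$ for every finite $t\le T_i$.

If $T_1<\infty$, then $w_1/\xi_1\to(1,\lambda_1(T_1))$. Hence $\zeta(\sigma,0)$ tends to infinity in this direction as $\sigma\to\infty$. The closed convex set $\overline R$ then contains the half-line from $z_1(T_1)$ in this direction, which is the rest of the curve $z_1$.

Thus $\overline R$ contains both boundary curves and equals $\overline K$. A convex set contains the interior of its closure, so $R=K$.

If $K$ has no point $(0,y)$ with $y>0$, then $\psi_2>0$ on $(0,y_2]$, and so $A_f>0$ everywhere. By (1) and data processing, $D_f(P,Q)>0$ for $P\ne Q$. The mirror image gives the statement about $D_g$. ∎

## V. More than two divergences

Proposition 5 gave each divergence its own side of $t=1$. For three divergences there are not enough sides, and this has a quantitative consequence.

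**Theorem 10.** Let $k\ge2$ and $\|f_1\|=\dots=\|f_k\|=1$. Then there are $i\ne j$ such that
$$D_{f_i}(P,Q)\le D_{f_j}(P,Q)+\frac k{2(k-1)}\qquad\text{for all }P,Q.$$
For every $k$ the constant is best possible.

*Proof.* For $\|f\|=\|g\|=1$ put $\delta(f,g)=\sup(D_f-D_g)$ and $b_f=A_f(0)=1-B_f(0)$. By (1) and (2),
$$\delta(f,g)\le\sup(A_f-A_g)+\sup(B_f-B_g).$$
Here we used that the right-hand side is nonnegative, as one sees at $s=r=0$.

The functions $A_f$ and $A_g$ are nonincreasing, with values in $[0,b_f]$ and $[0,b_g]$. So the oscillation of $A_f-A_g$ is at most $\max\{b_f,b_g\}$. Similarly the oscillation of $B_f-B_g$ is at most $1-\min\{b_f,b_g\}$. Hence
$$\delta(f,g)+\delta(g,f)\le1+|b_f-b_g|.\tag{13}$$
Two of the numbers $b_{f_i}\in[0,1]$ differ by at most $1/(k-1)$. For this pair one of the two terms on the left of (13) is at most $k/(2k-2)$.

To see that the constant is optimal, let $0<\eta<1$, $H_n(s)=(1-s/\eta^n)_+$ and $b_i=(i-1)/(k-1)$. By Lemma 3 there are functions $f_i$ with $\|f_i\|=1$ and profiles
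$$A_i=\frac{b_i}2\big(H_i+H_{2k+1-i}\big),\qquad B_i=A_{k+1-i}.$$
As $\eta\to0$, the value $H_l(\eta^{n+1/2})$ tends to 1 for $l\le n$, and it is 0 for $l>n$. Given $i\ne j$, take $s=\eta^{n+1/2}$, with $n=i$ if $i<j$ and $n=2k+1-i$ if $i>j$. Then
$$A_i(s)-A_j(s)\to\tfrac12b_i+\tfrac12(b_i-b_j)_+ .$$
In the same way we can choose $r\to0$ with
$$B_i(r)-B_j(r)\to\tfrac12(1-b_i)+\tfrac12(b_j-b_i)_+ .$$
By (1), for all $i\ne j$,
$$\liminf_{\eta\to0}\delta(f_i,f_j)\ge\frac{1+|b_i-b_j|}2\ge\frac k{2(k-1)}.\qquad∎$$

## VI. Examples

### A. Power bounds

For any $a,b\ge1$, Proposition 5 gives two divergences whose joint range is $\{(x,y)\in[0,1]^2:x^a\le y\le x^{1/b}\}$.

Symmetric divergences would not have sufficed. If $D_f$ is symmetric we may replace $f$ by $(f+f^*)/2$, so that $b_f=1/2$. For two such divergences (13) gives $\delta(f,g)+\delta(g,f)\le1$. For $a=b=5$, however, both terms are at least $\frac23-(\frac23)^5>\frac12$.

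### B. Strips and parabolas

The part of the quadrant where $|x-y|\le\sqrt{x+y}$ is a joint range. So is the part where $|x-y|\le1$. In the second set each of the two unbounded edges may be kept whole, or cut down to its endpoint or to any closed initial segment, and the result is still a joint range. It ceases to be one if an edge is cut down to a half-open segment.

Condition 3 excludes the unit square and the strip $[0,1)\times[0,\infty)$.

### C. Three divergences

Let $C$ be the convex hull of $(0,0,0)$, $(1,1,1)$ and the cube $[\frac1{10},\frac9{10}]^3$. By Theorem 4 each projection of $C$ onto two coordinates is a joint range. But every difference of two coordinates reaches $4/5$ on $C$, whereas the constant of Theorem 10 for $k=3$ is $3/4$. Hence no three $f$-divergences have these three pairwise ranges simultaneously, and $C$ is not the joint range of three $f$-divergences.
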